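\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}

\begin{document}
\title{Polynomial-Time Robust Control of Dedicated Server Blocks Cannot Beat the Model-Free Ratios Unless $\NP\subseteq\Ppoly$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each block of servers in a data center has its own job class and the load follows a known Markov chain, the blocks can be controlled optimally one at a time.
We ask what can be computed when the transition probabilities are uncertain, so that the blocks are coupled only through nature's choice of a common load mode.
We assume linear energy costs, constant switch-on costs, convex nonincreasing service costs, an empty initial state, and that the mode of a slot is seen before its capacity is chosen.
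Known online algorithms ignore the Markov model and come within a factor $3$ of the robust optimum, or $2$ with fractional servers.
When service is only a capacity constraint, the factors are $2$ and $e/(e-1)$.
We prove that no deterministic polynomial-time controller improves on any of these four factors unless $\NP\subseteq\Ppoly$.
The fractional bounds need only a constant number of modes.
With logarithmically many modes, they also hold for randomized controllers and for any fixed positive relative uncertainty in the transition probabilities.

\medskip\noindent\textbf{\textit{Keywords:}} data center control, robust Markov decision process, hardness of approximation, online algorithm
\end{abstract}

\section{Introduction}

Idle servers waste energy, but restarting a server also has a cost.
An operator who adjusts capacity over time would therefore like to use a model of future load, even an imprecise one.

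Weng et al.~\cite{Weng} formulate this task as a robust Markov decision process (MDP) \cite{NE}.
Servers are grouped in $B$ blocks, and the load depends on a mode whose transition probabilities are only known to lie in given sets.
Their algorithm takes time exponential in $B$.
In their experiment, however, every block is \emph{dedicated} to its own job class.
With known transitions, such an instance splits into $B$ small MDPs.
With uncertain transitions it does not, because nature must pick one sequence of modes for all the blocks.
In this paper, we ask how close to the robust optimum a polynomial-time controller can get when this is the only coupling.

One option is to discard the model and run an online algorithm in each block.
Following Lin et al.~\cite{Lin}, the best competitive ratio for one block was shown to be $2$ with fractional servers \cite{Bansal,AS,AQ} and $3$ for deterministic algorithms with integer servers \cite{AQ}.
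When the load only imposes a minimum capacity, ski rental gives $e/(e-1)$ and $2$ \cite{Karlin,Lu}.
Heterogeneous servers are studied in \cite{AQ2}.
The lower bounds in these works compare an uninformed algorithm with a clairvoyant one, so they do not answer our question.
Our controller has the same information as its benchmark, and with enough time it would achieve ratio $1$.

On the computational side, task systems with Markov requests can be solved almost optimally in time polynomial in the number of states \cite{CT}, which here is exponential in $B$.
Robust MDPs are NP-hard for non-rectangular uncertainty \cite{MMX,WKR}, whereas ours is rectangular.
For online stochastic matching, the optimal policy is hard to approximate within some constant \cite{PPSW}.
We know of no earlier inapproximability result for the model of \cite{Weng}.

We show that, for worst-case guarantees, discarding the model is the best one can do.
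Unless $\NP\subseteq\Ppoly$, the infimum of the ratios achievable by deterministic polynomial-time controllers in the model of Section~\ref{sec:model} is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & integer servers & fractional servers\\
\hline
known transitions & $1$ & $1$\\
robust, capacity constraints only & $2$ & $e/(e-1)$\\
robust, convex service costs & $3$ & $2$\\
\hline
\end{tabular}
\end{center}
The four lower bounds are our contribution.
To prove them, we build periods in which nature can load either every block or only a few, according to whether a formula is satisfiable.
The optimal policy knows which periods are dangerous.
For a polynomial-time controller, we show that the formulas can be fixed in advance so that the dangerous periods are exactly those an adaptive adversary would have chosen.
In the integer case, a controller could hedge by treating different blocks differently.
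Nature answers by attacking blocks individually, and the formulas hide how large a budget it has for doing so.

The bounds apply to controllers of any form, including threshold policies and receding-horizon methods.
In Section~\ref{sec:disc} we extend the fractional bounds to small uncertainty sets and treat the timing and queueing cost of \cite{Weng}.
Under the same complexity assumption, we also rule out every constant ratio when jobs can be routed.

\section{Background and Problem Definition}\label{sec:model}

We first define the problem and then recall the model-free policies.
We write $[n]=\{1,\dots,n\}$ and $|z|_+=\max(z,0)$, and we set $0\cdot\infty=0$.

\subsection{Robust Control of Dedicated Blocks}

Block $b\in[B]$ has $M_b$ servers, a switch-on cost $c_b>0$ and an energy price $E_b(t)\ge0$ in slot $t\in[h]$.
Switching off is free.
Initially $x_0=0$, and the first mode $\theta_1$ in the finite set $\Theta$ is given.
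In slot $t$ the controller sees $\theta_t$, chooses the numbers $x_t=(x_{t,b})_b$ of active servers, and pays
\[
\sum_{b\in[B]} \Big(E_b(t)\,x_{t,b}+q_{t,b}(x_{t,b},\theta_t)+c_b\,|x_{t,b}-x_{t-1,b}|_+\Big).
\]
Nature, knowing the history, then picks the law of $\theta_{t+1}$ from a set $\mathcal P_t^{\theta_t}$.
This set is described by one interval for each transition probability.

The quality of service (QoS) cost $q_{t,b}(\cdot,\theta)$ is given as a table on $\{0,\dots,M_b\}$.
It takes values in $[0,\infty]$, is convex and nonincreasing, and is finite at $M_b$.
We call the QoS costs \emph{hard} if their only values are $0$ and $\infty$.
In the \emph{integer} problem, $x_{t,b}\in\{0,\dots,M_b\}$.
In the \emph{fractional} problem, $x_{t,b}\in[0,M_b]$ and the tables are interpolated linearly.

The value $v^\pi$ of a policy is its largest expected total cost over the strategies of nature, and $v^*=\min_\pi v^\pi$.
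An \emph{efficient controller} is a deterministic algorithm that computes $x_t$ from the instance and $\theta_1,\dots,\theta_t$ in time polynomial in the size of the instance.
It has \emph{ratio} $\rho$ on a class of instances if $v^\pi\le\rho v^*$ on each of them.

If $\xi$ is uniform on $[0,1)$, then replacing every $x_{t,b}$ by $\lfloor x_{t,b}+\xi\rfloor$ preserves the expected cost on any fixed mode sequence.
So fractional schedules have no advantage on a fixed sequence, or when the transitions are known.
In the latter case block $b$ is an MDP with $(M_b+1)|\Theta|$ states, and backward induction in each block gives ratio $1$.

\subsection{Model-Free Policies}

The next theorem restates known competitive ratios \cite{Bansal,AQ,Karlin,Lu}.
We include a proof because we need them without additive constants.

\begin{thm}\label{thm:upper}
There are efficient controllers that never read the sets $\mathcal P_t^\theta$ and have ratio $3$ in the integer problem and $2$ in the fractional problem.
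With hard QoS costs, there are such controllers with ratios $2$ and $e/(e-1)+\varepsilon$ respectively, for any $\varepsilon>0$.
\end{thm}

\begin{proof}
Against a deterministic controller, a strategy of nature is a function of the past modes, and it can be replayed against an optimal policy.
It therefore suffices to prove the ratios for one block, on every mode sequence, against every integer schedule.
Scale so that $c_b=1$.

Let $f_t$ be the energy plus QoS cost of slot $t$.
Put $g_{t,s}=f_t(s)-f_t(s-1)$, with $g_{t,s}=-\infty$ if $f_t(s-1)=\infty$.
An integer schedule costs $\sum_t\min f_t+\sum_s C_s(y_{\cdot,s})$, where $y_{t,s}$ indicates that at least $s$ servers are on and
\[
C_s(y)=\sum_t \big(|g_{t,s}|_+\,y_t+|-g_{t,s}|_+(1-y_t)+|y_t-y_{t-1}|_+\big).
\]
Start from $p_{0,s}=z_{0,s}=0$.
Let $p_{t,s}$ be the projection of $p_{t-1,s}-g_{t,s}$ on $[0,1]$.
Let $z_{t,s}=p_{t,s}$ if $p_{t,s}\in\{0,1\}$, and $z_{t,s}=z_{t-1,s}$ otherwise.
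By induction, both are nonincreasing in $s$.
The integer controller plays $\sum_s z_{t,s}$.
The fractional controller plays $\sum_s p_{t,s}$, which is the mean of $\#\{s:p_{t,s}>\xi\}$.
By convexity it pays at most $\sum_t\min f_t+\sum_sC_s(p_{\cdot,s})$.

Fix $s$ and drop it from the notation.
Let $u_t=|p_t-p_{t-1}|_+$, $d_t=|p_{t-1}-p_t|_+$ and $U=\sum_tu_t\ge\sum_td_t$.
We have $u_t\le|-g_t|_+$, with equality if $p_t<1$, and $d_t\le|g_t|_+$, with equality if $p_t>0$.
For a binary sequence $y$,
\begin{equation}\label{eq:U}
U=\sum_tu_t(1-y_t)+\sum_td_ty_t+\sum_t(p_t-p_{t-1})y_t .
\end{equation}
Each maximal run of ones adds at most $1$ to the last sum, so $U\le C(y)$.
On the other hand, $C(p)=2U-\sum_t(p_t-p_{t-1})p_t\le2U$.
Also $C(z)\le\sum_td_t+U+U\le3U$, since $p$ must rise from $0$ to $1$ before each switch-on.

With hard costs, treat each level $s$ separately, and leave it off until it is first needed.
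Afterwards keep it at $\phi(a)$, where $a$ is the total price of the slots since it was last needed, the current one included.
In the integer problem take $\phi(a)=\mathbb I(a\le1)$ and $\rho=2$.
In the fractional problem take $\phi(a)=|e-e^a|_+/(e-1)$ and $\rho=e/(e-1)$.
An idle period of total price $a$ between two needs costs at most $\int_0^a\phi+1-\phi(a)\le\rho\min(a,1)$, while any schedule pays at least $\min(a,1)$.
The first switch-on and the last idle period together cost at most $1+\int_0^1\phi=\rho$, against at least $1$.
Approximating $\phi$ from above by a rational step function loses at most $\varepsilon$.
\end{proof}

\section{Optimality of the Model-Free Ratios}

We now state the main result.
Its proof occupies the rest of this section.

\begin{thm}\label{thm:main}
Assume $\NP\not\subseteq\Ppoly$ and let $\varepsilon>0$.
Even when $M_b=c_b=1$ for all $b$, no efficient controller has ratio
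\begin{enumerate}
\item[(a)] $3-\varepsilon$ in the integer problem;
\item[(b)] $2-\varepsilon$ in the integer problem with hard QoS costs;
\item[(c)] $2-\varepsilon$ in the fractional problem;
\item[(d)] $e/(e-1)-\varepsilon$ in the fractional problem with hard QoS costs.
\end{enumerate}
Parts (c) and (d) hold with $|\Theta|$ bounded by a constant that depends only on $\varepsilon$.
\end{thm}

\subsection{Paths That See All Colors or Few}

A \emph{colored graph} of length $m$ has $m$ layers of vertices, arcs between consecutive layers, and a color in $[m]$ on each vertex.
Every vertex outside the last layer has a successor.
The \emph{width} is the size of the largest layer.
A \emph{path} takes one vertex from every layer and follows the arcs.
It is \emph{rainbow} if it sees each color exactly once.

Superconstant hardness is known for closely related path-coverage problems \cite{CP,GKK}.
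We need bounded width and an exact cover, so we give a proof.
It combines a set-cover style encoding \cite{LY} with recursive composition, as in \cite{HK}.

\begin{lem}\label{lem:graph}
For every $\beta>0$ there are a constant $w$ and a polynomial-time map from formulas $\varphi$ to colored graphs $G(\varphi)$ of width at most $w$ with the following property.
If $\varphi$ is satisfiable, then $G(\varphi)$ has a rainbow path.
Otherwise every path sees at most a fraction $\beta$ of the colors.
\end{lem}

\begin{proof}
We use the hardness of Label Cover \cite{ALMSS,Raz}.
For every $\sigma>0$ there are fixed alphabets $\Sigma$ and $\mathbb Z_s$, with $s\ge2$, and a polynomial-time map from formulas to bipartite graphs with a function $\pi_e:\Sigma\to\mathbb Z_s$ on each edge $e\in\mathcal E$.
A labeling $\alpha$ satisfies $e=(u,v)$ if $\pi_e(\alpha(u))=\alpha(v)$.
If the formula is satisfiable, some labeling satisfies every edge.
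Otherwise no labeling satisfies more than a fraction $\sigma$ of them.
Take $N=\lceil2/\beta\rceil$ and $\sigma=1/(2N^2)$.

\emph{Base graph.}
The graph $G_1$ has color set $\mathcal E\times\mathbb Z_s$.
Each edge $e=(u,v)$ contributes $s$ layers.
One belongs to $u$: its vertices are the labels $a\in\Sigma$, with colors $(e,\pi_e(a))$.
For each $j\in\mathbb Z_s\setminus\{0\}$, one belongs to $v$: its vertices are the labels $a\in\mathbb Z_s$, with colors $(e,a+j)$.
Layers with the same owner are consecutive, and arcs between them join equal labels.
Between different owners all arcs are present.
Paths thus correspond to labelings, and the path of $\alpha$ sees color $(e,j)$ exactly
\[
\mathbb I\big(\pi_e(\alpha(u))=j\big)+\mathbb I\big(\alpha(v)\ne j\big)
\]
times.
A labeling that satisfies every edge gives a rainbow path.

Suppose that $\varphi$ is unsatisfiable, and take paths $\alpha_1,\dots,\alpha_k$ with $1\le k\le N$.
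For each pair $(i,i')$, at most a fraction $\sigma$ of the edges have $\pi_e(\alpha_i(u))=\alpha_{i'}(v)$.
Hence at least half of the edges have this equality for no pair.
For such an edge, the $k$ paths together see $(e,\pi_e(\alpha_1(u)))$ more than $k$ times.
Thus
\begin{equation}\label{eq:spread}
\text{at least a fraction $1/(2s)$ of the colors are seen more than $k$ times.}
\end{equation}

\emph{Composition.}
Obtain $G_{d+1}$ from $G_1$ by replacing each vertex, of color $c$ say, with a copy of $G_d$ whose colors are prefixed by $c$.
Each old arc becomes all arcs from the last layer of one copy to the first layer of the other.
Let $G(\varphi)=G_d$ with $d=2sN^2$.
Its size is polynomial and its width is constant.
A rainbow path of $G_1$, used at every level, is a rainbow path of $G_d$.

Now let $\varphi$ be unsatisfiable.
Fix a path of $G_d$ and draw a color $(c_1,\dots,c_d)$ uniformly.
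Let $Z_j$ count the copies of $G_{d-j}$ with prefix $(c_1,\dots,c_j)$ that the path traverses, where $G_0$ is a single vertex.
Then $Z_0=1$, and we must bound $\Pr(Z_d>0)$.
Given $c_1,\dots,c_j$, these traversals define $Z_j$ paths of $G_1$, and $Z_{j+1}$ is the number of times they see $c_{j+1}$.
So $(Z_j)$ is a nonnegative martingale, absorbed at $0$.

The function $\psi(z)=\sum_{i=1}^z|N+1-i|_+$ is concave.
For $1\le k\le N$ it satisfies
\[
\psi(z)\le\psi(k)+(N+1-k)(z-k)-\mathbb I(z>k).
\]
By (\ref{eq:spread}), $\mathbb E\psi(Z_{j+1})\le\mathbb E\psi(Z_j)-\Pr(1\le Z_j\le N)/(2s)$.
Since $\psi\ge0$ and $\psi(1)=N$, some $j<d$ has $\Pr(1\le Z_j\le N)\le2sN/d=1/N$.
Markov's inequality gives $\Pr(Z_j>N)\le1/N$.
Therefore $\Pr(Z_d>0)\le\Pr(Z_j>0)\le2/N\le\beta$.
\end{proof}

\subsection{Fixing an Adaptive Adversary in Advance}

The instance is fixed before the controller acts, and the controller observes the rainbow paths that nature has already used.
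The next lemma deals with both difficulties.
It is a variant of the arguments of \cite{KPT,ABG}, and we prove it by the minimax and majority method (see \cite{Imp}).
Regard every binary string as a formula, and let $\chi(\varphi)\in\{0,1\}$ indicate satisfiability.

\begin{lem}\label{lem:fix}
Assume $\NP\not\subseteq\Ppoly$.
Let $K$ be a constant, and let $z$ be any function on formulas whose values have polynomial length.
Let $g_1,\dots,g_K$ be Boolean functions with polynomial-size circuits.
Then there are formulas $\varphi_1,\dots,\varphi_K$ of equal length such that
\begin{equation}\label{eq:fix}
g_k\big(\varphi_1,\dots,\varphi_K,z(\varphi_1),\dots,z(\varphi_{k-1})\big)=\chi(\varphi_k)\qquad\text{for all }k\in[K].
\end{equation}
\end{lem}

\begin{proof}
Suppose not, and fix a length $\ell$.
Draw the $K$ formulas independently from an arbitrary distribution $\mu$ on $\{0,1\}^\ell$.
Let $a_k$ be the probability that the first $k$ equations in (\ref{eq:fix}) hold.
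Then $a_0=1$ and $a_K=0$.
Let $k$ be the first index with $a_k<4^{-k}$.

Predict $\chi(\varphi_k)$ as follows: output $1-g_k$ if the first $k-1$ equations hold, and a random bit otherwise.
The prediction is correct with probability
\[
a_{k-1}-a_k+\tfrac12(1-a_{k-1})\ge\tfrac12+4^{-K}.
\]
It uses neither $\chi(\varphi_k)$ nor $z(\varphi_k)$.
Hardwire the best choice of the random bit and of the other formulas, together with their values of $\chi$ and $z$.
This gives a circuit with the same guarantee under $\mu$, and its size is bounded by a polynomial in $\ell$ that does not depend on $\mu$.

By the minimax theorem, some distribution over circuits of this size is correct on each $\ell$-bit input with probability at least $1/2+4^{-K}$.
By Hoeffding's inequality and a union bound, the majority of some $O(16^K\ell)$ of them is correct on all inputs.
Hence $\NP\subseteq\Ppoly$, a contradiction.
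\end{proof}

\subsection{The Instances}

Fix $\delta\le1/6$ with $1/\delta$ an integer.
All blocks have $M_b=c_b=1$.
In each slot at most one block is \emph{loaded}, and the others have no QoS cost.
In parts (a) and (c), a loaded block has QoS cost $\delta(1-x)$.
In parts (b) and (d), it must have $x=1$.

A \emph{script} is a sequence of \emph{price stages} and \emph{load stages}, together with an integer $D\ge1$.
Our scripts depend only on $\delta$.
Let $K$ be the number of load stages, and attach a formula $\varphi_k$ to the $k$-th one.
Apply Lemma~\ref{lem:graph} with $\beta=1/K$, and let $B$ be the product of the $K$ lengths.
Chain copies of $G(\varphi_k)$ with disjoint colors, joined by all arcs, to get a graph of length $B$ with the same properties.
Its colors are the blocks.
After an initial slot of zero cost, the stages run in order.
\begin{itemize}
\item A price stage is one slot with no load, in which every block has price $\delta$.
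\item The $k$-th load stage has $BD$ slots, all with price $0$.
Nature walks along a path of the $k$-th graph and spends $D$ slots at each vertex.
At a vertex of color $b$, it may load block $b$ during any initial segment of these slots.
A nonempty segment is called a \emph{visit}.
\end{itemize}
A script may give each load stage a pair of \emph{caps} $(k_1,k_2)$.
A load is then allowed in that stage only if, counting it, there have been at most $k_1B$ visits and at most $k_2B$ loads since the first slot.

The mode stores the position of the current vertex in its layer and whether there is a load.
If there are caps, it also stores the two counts.
The set $\mathcal P_t^\theta$ contains all distributions on the allowed next modes.
The instance can be built in polynomial time, and without caps it has at most $2w$ modes.
Call an allowed mode sequence a \emph{run}.
The value of a deterministic policy is its largest cost on a run.

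A \emph{plan} is a polynomial-time rule for nature.
At the start of each load stage, it uses the history to declare the stage \emph{live} or \emph{dead}.
In a live stage nature follows a rainbow path, and the plan chooses allowed loads from the history.
In a dead stage nature follows the lexicographically first path and loads nothing.

\begin{lem}\label{lem:plan}
Assume $\NP\not\subseteq\Ppoly$.
Fix a script, a plan, and a controller $\pi$ computed by polynomial-size circuits.
There are formulas for which the plan, played against $\pi$, declares live exactly the stages with a satisfiable formula.
In the resulting instance:
\begin{enumerate}
\item[(i)] $v^\pi\ge A$, where $A$ is the cost of $\pi$ on the plan's run;
\item[(ii)] $v^*\le V+B$ whenever some policy pays at most $V$ on every run, if the loads of the dead stages are ignored.
\end{enumerate}
\end{lem}

\begin{proof}
Let $z(\varphi)$ be a rainbow path of $G(\varphi)$ if $\varphi$ is satisfiable, and a blank symbol otherwise.
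The function $g_k$ builds the instance and simulates $\pi$ and the plan up to the $k$-th load stage, using the given paths.
It outputs $1$ if the plan declares that stage live.
If an earlier live stage has no path, it outputs $0$.
Take the formulas of Lemma~\ref{lem:fix}.
By induction on $k$, a path is never missing and the declarations match $\chi$.
The plan therefore produces a run, which gives (i).

For (ii), modify the policy so that a block loaded in a dead stage is on from that slot until the stage ends.
This uses no energy and removes the QoS cost of the stage.
The formula of the stage is unsatisfiable, so on every run the change adds at most $\beta B=B/K$ switch-ons.
\end{proof}

In (ii), the dead stages are fixed by the instance, but the run is arbitrary.
It remains to give a script and a plan for each part of Theorem~\ref{thm:main}, and to take $\delta$ small.
We may assume that $A$ is finite.

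\subsection{Integer Servers}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Let $D=\delta^{-2}$ and $T=\delta^{-3}$.
The script has $T$ rounds.
A round is a price stage followed by one load stage for each pair of caps in $[T]\times[DT]$.

Suppose that there have been $m_1$ visits and $m_2$ loads when a round starts.
The plan declares live only the stage with caps
\[
\big(\lceil m_1/B\rceil+1,\ \lceil m_2/B\rceil+D\big).
\]
A stage has at most $B$ visits and $DB$ loads, so this stage exists and its caps never obstruct the plan.
Nature visits each block that is off when its turn comes.
It keeps loading that block until the controller switches it on or the $D$ slots are over.

Let $n_1$ and $n_2$ be the total numbers of visits and loads on the plan's run.
Because of the caps, on \emph{every} run the live stages contain at most $n_1+2B$ visits and at most $n_2+(D+1)B$ loads.
As in the classical lower bounds for task systems \cite{BLS,MMS}, we average several policies.
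The first keeps all blocks on.
The second keeps a block on exactly during its visits in live stages.
The third keeps all blocks off, and is used only in part (a).
Applying Lemma~\ref{lem:plan}(ii) to the last two, we get
\begin{equation}\label{eq:three}
v^*\le\delta TB+B,\qquad v^*\le n_1+3B,\qquad v^*\le\delta n_2+\delta(D+1)B+B .
\end{equation}

Write $A=W+S+P$ for the energy, switching and QoS costs of the controller.
Let $F$ count the visits during which the block stays off for all $D$ slots.
Each costs $\delta D=1/\delta$, so $F\le\delta P$.
Every other visit ends with a switch-on, and its last load is the only one not paid for.
A block that is off in a price stage is, later in that round, either switched on or counted in $F$.
Hence
\begin{equation}\label{eq:pay}
\delta TB\le W+\delta(S+F),\qquad n_1\le S+F,\qquad \delta n_2\le P+\delta S .
\end{equation}
Adding these gives $\delta TB+n_1+\delta n_2\le(1+2\delta)A$.
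The remaining terms in (\ref{eq:three}) add up to $(5+\delta+1/\delta)B\le2B/\delta=2\delta\cdot\delta TB$.
Therefore $3v^*\le(1+2\delta)^2A$, which proves (a).

In part (b) every visit forces an immediate switch-on, so $F=P=0$.
The first two inequalities of (\ref{eq:three}) and of (\ref{eq:pay}) give $2v^*\le(1+2\delta)^2A$ in the same way.
\end{proof}

\subsection{Fractional Servers}

Here $D=1$, there are no caps, and a live stage loads every block once.
The number of modes is thus at most $2w$, which depends only on $\delta$.
The plans adapt the online adversaries of \cite{AS,AQ} and \cite{Karlin} to the average state of the blocks.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $T=\delta^{-3}$.
The script has $T$ rounds, each made of $T$ load stages followed by a price stage.
Call the live stages and the price stages \emph{events}, and number them $1,\dots,n$.
Put $f_i(x)=\delta(1-x)$ if event $i$ is a live stage, and $f_i(x)=\delta x$ otherwise.
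Event $i$ charges each block according to $f_i$ in exactly one slot.
Let $\bar x_i$ be the average of the blocks' levels in those slots, with $\bar x_0=0$.

Starting from $p_0=0$, let $p_i=\min(1,p_{i-1}+\delta)$ after a live stage and $p_i=\max(0,p_{i-1}-\delta)$ after a price stage.
Put $r_i=\delta+(1-2\delta)p_i$.
When $i$ events have occurred, the plan declares a load stage live if and only if $\bar x_i\le r_i$.
Define $u_i$, $d_i$ and $U$ from $p$ as in the proof of Theorem~\ref{thm:upper}.

\emph{The optimum.}
Let $y_i=1$ if the first $j\ge i$ with $p_j\in\{0,1\}$ exists and has $p_j=1$.
Let $y_i=0$ otherwise.
Then $y_i=0$ implies $p_i<1$ and $y_i=1$ implies $p_i>0$, so $f_i(y_i)=u_i(1-y_i)+d_iy_i$.
Across each maximal run of ones, $p$ rises from $0$ to $1$.
By (\ref{eq:U}), the schedule $y$ costs exactly $U$.
Keep all blocks at $y_i$ from event $i$ until the next event.
On any run a stage has at most $B$ loads, so Lemma~\ref{lem:plan}(ii) gives $v^*\le(U+1)B$.

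\emph{The controller.}
Let $S=\sum_i|\bar x_i-\bar x_{i-1}|_+$ and $H=\sum_if_i(\bar x_{i-1})$.
Since $\sum_i|\bar x_i-\bar x_{i-1}|\le2S$,
\[
A/B\ge\sum_if_i(\bar x_i)+S\ge(1-2\delta)(H+S).
\]
Call event $i$ \emph{irregular} if it is a price stage and $\bar x_{i-1}\le r_{i-1}$, and \emph{regular} otherwise.
Let $N$ be the number of irregular events.
A regular event satisfies
\begin{equation}\label{eq:reg}
f_i(\bar x_{i-1})\ge f_i(r_{i-1})=\delta^2+(1-2\delta)f_i(p_{i-1}).
\end{equation}
If a load stage is dead, then so are the later ones of its round, and the price stage is regular.
Thus every round has a regular event, and a round with an irregular event has $T$ regular ones.
It follows that $H\ge\delta^2T\max(1,N)$, that is, $\max(1,N)\le\delta H$.

Next, $\sum_if_i(p_{i-1})\ge U-\sum_i(p_i-p_{i-1})p_{i-1}\ge U-1/2$.
So (\ref{eq:reg}) gives
\[
H\ge(1-2\delta)(U-1/2)-\delta N .
\]
In a regular event, $r$ does not move toward $\bar x_{i-1}$, and therefore
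\[
|\bar x_i-\bar x_{i-1}|\ge|r_i-r_{i-1}|+|\bar x_{i-1}-r_{i-1}|-|\bar x_i-r_i| .
\]
In an irregular event this holds with an error of at most $2\delta$.
We sum over $i$ and use $\sum_i|r_i-r_{i-1}|\ge(1-2\delta)(2U-1)$ to obtain
\[
S\ge(1-2\delta)(U-1/2)-\delta N-1/2 .
\]
Hence $2(1-2\delta)(U+1)\le H+S+7/2+2\delta N\le(1+4\delta)(H+S)$.
This yields $A\ge 2(1-2\delta)^2v^*/(1+4\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Let $R=1/\delta$ and $\rho=1/(1-(1-\delta)^R)$.
The script has $R^2$ rounds, each a load stage followed by a price stage.
The first load stage is live.
After a live stage, let $\bar x_1,\bar x_2,\dots$ be the average levels in the following price stages, and put
\[
s_j=\delta\sum_{i\le j}\bar x_i,\qquad \kappa_j=s_j+1-\min_{i\le j}\bar x_i .
\]
The next live stage is the one after the first price stage $j$ with $\kappa_j\ge\rho\min(j\delta,1)$.
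It closes a \emph{cycle} of length $j$, in which the controller pays at least $\kappa_jB$.

We claim that the condition is met by $j=2R$.
Suppose not, and put $\zeta_j=\rho j\delta-s_j+\rho-1$.
For $1\le j\le R$ we have $\zeta_j>\rho-\bar x_j$, so $\zeta_j-\zeta_{j-1}=\delta(\rho-\bar x_j)<\delta\zeta_j$.
Thus $\zeta_R<(\rho-1)(1-\delta)^{-R}=\rho$, which means $s_R>\rho-1$.
Since $s_{2R}-s_R\ge\min_{i\le2R}\bar x_i$, we get $\kappa_{2R}\ge s_R+1>\rho$, a contradiction.

Let $\Lambda$ be the sum of $\min(j\delta,1)$ over the closed cycles.
Then $A\ge\rho\Lambda B$, and the claim gives $\Lambda\ge\delta(R^2-2R)/2=R/2-1$.
Consider the policy that has all blocks on during the live stages and the closed cycles of length at most $R$, and off otherwise.
By Lemma~\ref{lem:plan}(ii), $v^*\le(\Lambda+2)B$.
Finally, $\rho\Lambda/(\Lambda+2)\to e/(e-1)$ as $\delta\to0$.
\end{proof}

\section{Discussions}\label{sec:disc}

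In this section, we examine which features of the instances are needed.
First note that nature does not have to observe the servers.
The plan's run is one fixed mode sequence, and our bounds on $v^*$ hold on every run.

\subsection{Small Uncertainty and Randomized Controllers}

So far, nature has had full control over the allowed transitions.
In the fractional problem, a slight bias is enough.
Say that an instance has \emph{relative uncertainty} $\eta$ if each $\mathcal P_t^\theta$ consists of the distributions $P$ with $(1-\eta)P^0\le P\le(1+\eta)P^0$, for some nominal distribution $P^0$.

\begin{cor}
Assume $\NP\not\subseteq\Ppoly$ and fix a rational $\eta\in(0,1)$.
The bounds (c) and (d) of Theorem~\ref{thm:main} hold for randomized polynomial-time controllers, on instances with relative uncertainty $\eta$ and $O(\log h)$ modes.
\end{cor}

\begin{proof}
Let $I$ be an instance built from the script of (c) or (d), and fix $\tau\in(0,1)$.
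Encode each choice of nature by a constant number of bits, so that every bit string names an allowed choice.
Form $I'$ by generating each bit as the majority of an odd number $J$ of nominally fair coin tosses, made in inserted slots of zero cost.
The mode also stores the bits so far and the running count, so $I'$ has $O(J)$ modes.
A policy for $I$ can stay put in the inserted slots, and hence $v^*(I')\le v^*(I)$.

To aim at a given run of $I$, nature makes each toss agree with the desired bit with probability $(1+\eta)/2$.
For some $J=O(\eta^{-2}\log(h/\tau))$, all majorities are as desired with probability at least $1-\tau$.
Suppose that a randomized controller has ratio $\rho$ on the instances $I'$.
Let $\omega$ consist of its random bits and the list of which tosses agree, conditioned on all majorities being as desired.
The law of $\omega$ does not depend on the run.
For fixed $\omega$, simulating the inserted slots gives a deterministic controller $\pi_\omega$ for $I$, and skipping the moves in those slots cannot raise its cost.
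So on every run, the mean cost of $\pi_\omega$ is at most $\rho v^*(I)/(1-\tau)$.

These costs are finite, and hence at most $2hB$.
For formulas of length $\ell$ there are $2^{\mathrm{poly}(\ell)}$ pairs of an instance and a run, and polynomially many horizons.
By Hoeffding's inequality, for each horizon some list of polynomially many values of $\omega$ estimates all the mean costs within $\tau$.
Average the actions of the corresponding controllers $\pi_\omega$.
The result is a deterministic fractional controller with polynomial-size circuits.
By convexity, it pays at most $\rho v^*(I)/(1-\tau)+\tau$ on every run.
Lemma~\ref{lem:plan} applies to it, and $A\ge1$ in the proofs of (c) and (d).
Thus $\rho\ge(1-\tau)^2A/v^*(I)$, and we take $\tau$ and $\delta$ small.
\end{proof}

\subsection{The Original Timing and QoS Cost}

In \cite{Weng}, costs are discounted, and the capacity of a slot is chosen one step before its mode is drawn.
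The lower bounds carry over to that setting.
Use the pair $(\theta_t,\theta_{t+1})$ as the mode of step $t+1$, and let its first component determine the load.
A discount factor of $1-\tau/h$ changes all values by a factor $1-O(\tau)$.
Theorem~\ref{thm:upper} also survives discounting, because its proof applies to every prefix of the horizon and a discounted sum is a nonnegative combination of prefix sums.

When loads are not announced one step ahead, the upper bounds need a further assumption.
Suppose that one more server lowers the QoS cost of block $b$ in a slot by at most $Lc_b$.
Feed the energy cost and the QoS cost of each slot as two separate steps to the first pair of algorithms in Theorem~\ref{thm:upper}, and act after the energy step.
Missing the second move costs at most $L$ times the switching cost, which is at most $U$ per level.
The ratios become $3+L$ and $2+L$.
The instances of (a) and (c) have slopes at most $\delta$.
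So for every $L>0$, and unless $\NP\subseteq\Ppoly$, the best ratios under the original timing lie in $[3,3+L]$ and $[2,2+L]$.

The particular QoS cost in \cite{Weng} is $C\lambda x/(rx-\lambda)$ for a dedicated block with arrival rate $\lambda>0$, subject to $rx>\lambda$.
We take an unloaded block to have no QoS cost.

\begin{cor}
Unless $\NP\subseteq\Ppoly$, no efficient controller has a ratio below $2$ in the integer model of \cite{Weng}, with its own timing and QoS cost, even for dedicated blocks of one server.
\end{cor}

\begin{proof}
Take $r=2$, $\lambda\in\{0,1\}$ and $C=1/h$.
A loaded block must be on, and it then pays $1/h$.
This adds at most $1$ to the cost of any run in the instances of (b).
The change is negligible, since (\ref{eq:pay}) gives $A\ge\delta^{-2}$.
\end{proof}

\subsection{Flexible Routing}

Theorem~\ref{thm:upper} relies on the blocks being dedicated.
Suppose now that a job class can be split among a given set of blocks, whose total capacity must cover its load.

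\begin{cor}
Unless $\NP\subseteq\Ppoly$, no efficient controller has a constant ratio in the robust problem with routing, even with fractional servers.
\end{cor}

\begin{proof}
Fix $d$, and let each color name a group of $d$ single-server blocks.
The script has $D=1$, no caps, and one load stage for each nonempty $X\subseteq[d]$, in order of decreasing size.
A load in stage $X$ requires total capacity $1$ on the blocks of the group that are indexed by $X$.
Lemma~\ref{lem:plan} holds with the same proof.

The plan makes live a chain $X_d=[d]\supset\dots\supset X_1$ with $|X_k|=k$, and it loads every group in each of these stages.
After stage $X_k$, there is an index $j\in X_k$ whose blocks have incurred a total switching cost of at least $B/k$.
The plan sets $X_{k-1}=X_k\setminus\{j\}$.
Hence $A\ge(1+1/2+\dots+1/d)B$.
Keeping on the block indexed by $X_1$ in every group gives $v^*\le2B$.
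Since $d$ is arbitrary, the result follows.
\end{proof}

\section{Conclusion}

Dedicated blocks are easy to control when the load model is known.
When it is uncertain, we showed that deterministic polynomial-time controllers cannot improve on the worst-case ratios of policies that ignore the model, unless $\NP\subseteq\Ppoly$.

Several cases remain open.
Our integer lower bounds use polynomially many modes and concern deterministic controllers.
In the fractional bounds the number of modes is constant but very large, so they say nothing about models with three modes, such as the experiment in \cite{Weng}.
Finally, for the queueing cost of \cite{Weng} with announced loads and several integer servers per block, we only know that the best ratio lies between $2$ and $3$.

\end{document}
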